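\documentclass[12pt]{article}

\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks,hypertexnames=false]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Cl}{\partial_{\mathrm C}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newcommand{\proofstep}[2]{%
  \par\addvspace{\medskipamount}\noindent
  \underline{\textit{Step~#1: #2.}}\nobreak\hspace{0.6em}\ignorespaces}

\title{Damped BFGS has only Clarke-stationary cluster points\\
and converges nearly linearly to generic minimizers}
\author{Claude}
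\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace*{-15mm}

\begin{abstract}
Lewis and Overton conjectured that BFGS almost surely finds
Clarke-stationary points of nonsmooth semialgebraic functions. Lai disproved
this and asked which line-search rules or safeguards would restore the
guarantee. We show that damping the secant pair, together with a tightened
Armijo--Wolfe search and occasional restarts, restores it for every locally
Lipschitz function. The method searches along $-H\nabla f(x)$ and uses no
bundle, gradient sampling or quadratic subproblem. For almost every linear
perturbation of a locally Lipschitz semialgebraic function, its convergence
to a local minimizer is nearly linear in the number of iterations. An explicit
planar example shows that the Armijo--Wolfe conditions cannot guarantee
stationarity for any update that keeps the secant equation.
\end{abstract}

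\section{Introduction and main results}
Let $f:\R^n\to\R$ be locally Lipschitz, with no smoothness or convexity
assumed. The BFGS method minimizes $f$ by searching along $-H\nabla f(x)$,
where the matrix $H$ is updated from successive steps and gradients. With an
Armijo--Wolfe line search, it is globally convergent on smooth convex
functions with bounded sublevel sets \cite{Powell1976}. It can fail on smooth
nonconvex functions \cite{Dai2013}, but there a small shift of the gradient
difference repairs it \cite{LiFukushima2001}.

On nonsmooth functions, Lewis and Overton \cite{LewisOverton2013} observed
that BFGS consistently reaches Clarke-stationary values at a linear rate.
Their Challenge~7.1 asks for a proof that this happens almost surely for
locally Lipschitz semialgebraic functions with bounded sublevel sets.
Convergence is known for several structured convex classes
\cite{GuoLewis2018,Xie2026}, but the general assertion is false. Lai
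\cite{Lai2026} found a planar example in which an open set of initial states
is attracted to a nonstationary point. Xie \cite{Xie2026} then found a failing
run on a convex polyhedral function. Even when BFGS succeeds, the usual local
moduli do not control its rate \cite{Chen2026}. Lai's paper ends by asking
which line-search rules or safeguards on $H$ recover stationarity for
nonconvex objectives \cite[Section~3]{Lai2026}.

The known guarantees for descent methods in this setting come from combining
several gradients into the search direction. Conjugate subgradient methods
\cite{Wolfe1975,BethkeGriewankWalther2024} and variable-metric bundle methods
\cite{VlcekLuksan2001} aggregate past gradients. Gradient sampling
\cite{BurkeLewisOverton2005,Kiwiel2007} solves a quadratic program over
nearby gradients. The quasi-Newton methods of
\cite{CurtisQue2015,CurtisRobinsonZhou2020} inherit their convergence from
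such sampling or bundle mechanisms. For fast local rates, Davis and Jiang
\cite{DavisJiang2025} give a Goldstein-type method that converges nearly
linearly on generic semialgebraic problems, and Gebken and Ulbrich
\cite{GebkenUlbrich2026} obtain superlinear rates from higher-order
cutting-plane models.

We answer Lai's question with a method that keeps the direction
$-H\nabla f(x)$ and the BFGS formula, and changes the pair of vectors passed
to that formula. To our knowledge, it is the first line-search quasi-Newton
method of this form with a stationarity guarantee for all locally Lipschitz
functions. The same mechanism gives a nearly linear rate at generic
minimizers, including nonconvex ones that lie on curved ridges.

\subsection{Algorithm and main results}
For $H\succ0$ and $s^Ty>0$, the BFGS update is
\[
 \mathcal B(H,s,y)=\left(I-\frac{sy^T}{s^Ty}\right)H
 \left(I-\frac{ys^T}{s^Ty}\right)+\frac{ss^T}{s^Ty}.
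\]
A \emph{damping schedule} is a nonincreasing sequence $(\eta_m)_{m\ge0}$ with
\begin{equation}\label{eq:schedule}
 0<\eta_m\le\tfrac12,\qquad \inf_m\,(m+1)^{1/5}\eta_m>0.
\end{equation}
Its limit is denoted by $\eta_\infty$. An example is $\eta_m=1/\log(m+8)$.
Arbitrarily slower decay is allowed.

\begin{algorithm}[!ht]
\caption{Damped BFGS}\label{alg:main}
\small
\textbf{Input:} $f$, $x^0$, $H^0\succ0$, $0<c_1<c_2<1$, $\nu\ge0$,
$\Lambda>0$, and a damping schedule $(\eta_m)$.
\begin{algorithmic}[1]
\State $g^0\gets\nabla f(x^0)$, $(j,m,\ell)\gets(1,0,0)$.
\For{$k=0,1,2,\ldots$}
 \State Stop if $g^k=0$. Otherwise put $p^k=-H^kg^k$, $\eta=\eta_m$ and
 $\varphi(\alpha)=f(x^k+\alpha p^k)+\frac\nu2\alpha^2\norm{p^k}^2$.
 \State Find $\alpha>0$ such that $f$ is differentiable at $x^k+\alpha p^k$ and
 \Statex\hspace{\algorithmicindent}\begin{minipage}{0.9\linewidth}
 \begin{align}
  \varphi(\alpha)&<\varphi(0)+\eta c_1\alpha(g^k)^Tp^k,\label{eq:armijo}\\
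  \varphi'(\alpha)&>\eta c_2(g^k)^Tp^k.\label{eq:wolfe}
 \end{align}
 \end{minipage}\medskip
 \State $s^k\gets\alpha p^k$, $x^{k+1}\gets x^k+s^k$,
 $g^{k+1}\gets\nabla f(x^{k+1})$, $\ell\gets\ell+\norm{s^k}$.
 \State If $\ell>\Lambda j^{-1/3}$, restart: $H^{k+1}\gets H^0$,
 $(j,m,\ell)\gets(j+1,0,0)$. Otherwise $m\gets m+1$ and
 \Statex\hspace{\algorithmicindent}\begin{minipage}{0.9\linewidth}
 \begin{equation}\label{eq:update}
  H^{k+1}\gets\mathcal B\bigl(H^k,\ (1-\eta^2)p^k,\
  \eta(g^{k+1}+\nu s^k)-g^k\bigr).
 \end{equation}
 \end{minipage}
\EndFor
\end{algorithmic}
\end{algorithm}

The essential change is \eqref{eq:update}. For $\nu=0$, its last argument is
the convex combination
\[
 \eta(g^{k+1}-g^k)+(1-\eta)(H^k)^{-1}p^k.
\]
This has the form of Powell's damping \cite{Powell1978}, which was introduced
to handle small or negative curvature. Here it limits the response to
gradient jumps. The shift $\nu s^k$ is that of Li and Fukushima
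\cite{LiFukushima2001}, and Theorem~\ref{thm:main} does not need it. Restarts
depend only on the distance traveled, and a run of finite length has finitely
many of them. Apart from the line search, an iteration costs $O(n^2)$
operations.

A \emph{run} is any sequence produced by Algorithm~\ref{alg:main}, with any
choice of acceptable step sizes. We write $\Cl f$ for the Clarke
subdifferential \cite{Clarke1990}, so that $x$ is Clarke stationary if
$0\in\Cl f(x)$. The symbol $\norm{\cdot}$ denotes the Euclidean norm and its
operator norm.

\begin{theorem}[Stationarity]\label{thm:main}
Let $f$ be locally Lipschitz. Every cluster point $\bar x$ of every infinite
run satisfies
\begin{equation}\label{eq:main}
 \dist(0,\Cl f(\bar x))\le\eta_\infty\max_{g\in\Cl f(\bar x)}\norm g.
\end{equation}
In particular, if $\eta_m\to0$, then every cluster point is Clarke stationary.
\end{theorem}

\begin{remark}[The Lewis--Overton setting]\label{rem:challenge}
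Suppose that $f$ is also semialgebraic with bounded sublevel sets and that
$x^0$ has a density. Appendix~\ref{app:search} shows that a doubling/bisection
search with randomized trials almost surely finds an acceptable step at every
iteration. Hence, if $\eta_m\to0$, the method almost surely either stops at a
zero gradient or produces a bounded sequence with only Clarke-stationary
cluster points. This is the guarantee requested in \cite[Section~3]{Lai2026}.
\end{remark}

The rate depends on a curved version of Euler's identity for homogeneous
functions. We say that the \emph{Euler condition} holds at $x^*$, on a closed
ball $U$ centered at $x^*$ and with modulus $\mu\in(0,1]$, if there is a $C^2$
vector field $V$ near $U$ such that $V(x^*)=0$, $DV(x^*)=I$, and
$\Delta(x)=f(x)-f(x^*)$ satisfies
\begin{equation}\label{eq:euler}
 \Delta(x)\ge\mu\norm{x-x^*}^2,\qquad
 \mu\Delta(x)\le g^TV(x)\le\mu^{-1}\Delta(x)
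 \qquad(x\in U,\ g\in\Cl f(x)).
\end{equation}

\begin{theorem}[Rate]\label{thm:rate}
Let $f$ be locally Lipschitz and satisfy \eqref{eq:euler}. Suppose that
$\nu>0$ and that $\eta_m\le\mu^2/4$ for all large $m$. If an infinite run has
$x^*$ as a cluster point, or eventually stays in $U$, then it has finitely
many restarts, and there are $c,C>0$ with
\begin{equation}\label{eq:rate}
 f(x^k)-f(x^*)+\norm{x^k-x^*}^2\le C\exp(-ck\eta_k^4)\qquad(k\ge0).
\end{equation}
\end{theorem}

A small constant schedule therefore gives R-linear convergence. The schedule
$1/\log(m+8)$ needs no knowledge of $\mu$ and gives $\exp(-ck/\log^4k)$. For
any prescribed $\omega(k)\to\infty$, a sufficiently slow vanishing schedule
gives $O(\exp(-k/\omega(k)))$. The next theorem shows that this is the generic
behavior, without convexity or Clarke regularity.

\begin{theorem}[Generic problems]\label{thm:generic}
Let $f$ be locally Lipschitz and semialgebraic, and put $f_a(x)=f(x)-a^Tx$.
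For almost every $a\in\R^n$ the following holds whenever $\nu>0$ and
$\eta_m\to0$. Every bounded infinite run on $f_a$ converges to a
Clarke-stationary point $x^*$ of $f_a$. If $x^*$ is a local minimizer, then
\eqref{eq:rate} holds for $f_a$.
\end{theorem}

Finally, the secant equation cannot be kept, and $\eta$ cannot be held fixed.

\begin{proposition}[Necessity of vanishing $\eta$]\label{prop:necessity}
Let $\eta\in(0,1]$ and $c_1\in(0,1)$. There are a coercive piecewise-linear
$f:\R^2\to\R$, a matrix $H^0\succ0$, and differentiability points $x^k\to0$,
with gradients $g^k$ and steps $s^k=x^{k+1}-x^k$, such that:
\begin{enumerate}
\item[\textup{(i)}] $\dist(0,\Cl f(0))=1$ and
$\max_{g\in\Cl f(0)}\norm g\le4/\eta$;
\item[\textup{(ii)}] $f(x^{k+1})<f(x^k)+c_1(g^k)^Ts^k$ and
$(g^k)^Ts^k<0=(g^{k+1})^Ts^k$ for all $k$;
\item[\textup{(iii)}] if $H^1,H^2,\ldots$ are any symmetric positive definite
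matrices with $H^{k+1}(\eta g^{k+1}-g^k)\in\R s^k$ for all $k$, then every
$s^k$ is a positive multiple of $-H^kg^k$.
\end{enumerate}
\end{proposition}

For $\eta=1$, one sequence of Armijo--Wolfe steps defeats every positive
definite secant update, including the self-scaling and limited-memory ones.
For $\eta\le1/2$, the sequence is a run of Algorithm~\ref{alg:main} with a
constant schedule, $\nu=0$ and large $\Lambda$. Thus \eqref{eq:main} is sharp
up to a factor of four. The proposition concerns all steps that the tests
permit, rather than one particular line-search implementation.

\begin{remark}[Keeping successful BFGS runs]\label{rem:safeguard}
Fix $\tau>0$ and an integer $J\ge0$. Following the stopping test of
\cite{LewisOverton2013}, put
\[
 \chi^k=\min_{\max\{0,k-J\}\le i\le k}
 \Bigl(\dist(0,\conv\{g^i,\ldots,g^k\})+\max_{i\le l\le k}\norm{x^l-x^k}\Bigr),
\]
which equals $\norm{g^k}$ when $J=0$. Run ordinary BFGS while
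$\chi^k\le\tau/(k+1)$, and pass its state to Algorithm~\ref{alg:main}, with
$\eta_m\to0$, at the first violation. If there is no violation, then
$\chi^k\to0$, and cluster points are stationary by upper semicontinuity of
$\Cl f$. Otherwise Theorem~\ref{thm:main} applies. A BFGS run with
$\chi^k=O(1/k)$ is left unchanged when $\tau$ is large enough.
\end{remark}

The proofs treat \eqref{eq:update} as a step of an ellipsoid method in the
space of directions. Section~\ref{sec:ellipsoid} shows that the ellipsoid
$\{v:v^T(H^k)^{-1}v\le1\}$ loses volume at every update. Yet it keeps each
direction whose slopes at the two endpoints of the step agree within a factor
$1/\eta$. Near a nonstationary point, an open set of directions has this
property once $\eta$ is small, so the iterates cannot stay there. This gives
Theorem~\ref{thm:main} in Section~\ref{sec:stationarity}. In
Section~\ref{sec:rate}, the retained set is a moving ball whose radius is
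proportional to the optimality gap, which forces the gap to shrink.
Section~\ref{sec:generic} verifies the Euler condition generically, and
Section~\ref{sec:necessity} constructs the planar example.

Determinant arguments for BFGS go back to \cite{Powell1976,ByrdNocedal1989}.
Links between quasi-Newton updates and Shor's space dilation \cite{Shor1985}
appear in \cite{Todd1986,GuoLewis2018b}. The closest analysis is Xie's
\cite[Section~1.2 and Lemma~2]{Xie2026}, from which we take the idea of
testing $(H^k)^{-1}$ on a vector that moves with the iterate. His argument for
ordinary BFGS uses directions with \emph{equal} slopes across a kink, and he
traces its failure to their absence. Damping makes \emph{comparable} slopes
sufficient, and these exist near every nonstationary point.

\section{Analysis and proofs}\label{sec:proof}
Write $B^k=(H^k)^{-1}$ and $\norm v_B=(v^TBv)^{1/2}$. Let $k_1=0$, and let
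$k_2<k_3<\cdots$ be the indices at which the matrix has been reset to $H^0$.
\emph{Epoch} $j$ consists of the indices $k_j\le k<k_{j+1}$, with
$k_{j+1}=\infty$ if there is no further restart. Iteration $k$ of this epoch
uses $\eta_m$ with $m=k-k_j$. If $k$ and $k+1$ lie in the same epoch, then
$H^{k+1}$ is given by \eqref{eq:update}.

We use two elementary facts. First, \eqref{eq:armijo} gives
\begin{equation}\label{eq:decrease}
 f(x^k)-f(x^{k+1})>\eta c_1|(g^k)^Ts^k|+\tfrac\nu2\norm{s^k}^2.
\end{equation}
If a run has a cluster point, then $f(x^k)$ converges, and so $\nu s^k\to0$.
Second, if $D$ is a closed Euclidean ball of radius $r$, the triangle
inequality for antipodal points gives
\begin{equation}\label{eq:ball}
 r\norm B^{1/2}\le\max_{v\in D}\norm v_B\qquad(B\succ0).
\end{equation}

\subsection{The update as an ellipsoid step}\label{sec:ellipsoid}

\begin{lemma}[Volume and containment]\label{lem:step}
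Let $k$ and $k+1$ lie in the same epoch, let $\eta$ be the parameter used at
iteration $k$, and put $y=\eta(g^{k+1}+\nu s^k)-g^k$. Then $H^{k+1}\succ0$ and
\begin{equation}\label{eq:volume}
 \log\det B^{k+1}\ge\log\det B^k+(1-c_2)\eta^2.
\end{equation}
Moreover, for $v\in\R^n$, $v'\in v+\R p^k$ and $\kappa\ge1$,
\begin{equation}\label{eq:containment}
 |y^Tv'|\le\kappa(1-\eta^2)|(g^k)^Tv|
 \quad\Longrightarrow\quad
 \norm{v'}_{B^{k+1}}\le\kappa\norm v_{B^k}.
\end{equation}
\end{lemma}

\begin{proof}
By induction, $H^k\succ0$. Drop the index $k$, and put $q=g^THg$,
$\sigma=1-\eta^2$ and $\beta=p^Ty/q$. Since
$\varphi'(\alpha)=(g^{k+1}+\nu s)^Tp$, the test \eqref{eq:wolfe} gives
\[
 \beta=1+\eta\varphi'(\alpha)/q>1-c_2\eta^2>\sigma.
\]
The pair $(\sigma p,y)$ thus has positive curvature, and $H^{k+1}\succ0$.
Because $Bp=-g$, the standard inverse and determinant formulas for the BFGS
update \cite[Chapter~6]{NocedalWright2006} read
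\[
 B^{k+1}=B-\frac{gg^T}{q}+\frac{yy^T}{\sigma\beta q},\qquad
 \det B^{k+1}=\frac\beta\sigma\det B.
\]
Now \eqref{eq:volume} follows from
\[
 \log\frac\beta\sigma\ge\int_{c_2\eta^2}^{\eta^2}\frac{dt}{1-t}
 \ge(1-c_2)\eta^2.
\]
The matrix $B-gg^T/q$ annihilates $p$. Under the hypothesis of
\eqref{eq:containment}, it follows that
\[
 \norm{v'}_{B^{k+1}}^2
 =\norm v_B^2-\frac{(g^Tv)^2}{q}+\frac{(y^Tv')^2}{\sigma\beta q}
 \le\norm v_B^2+(\kappa^2-1)\frac{(g^Tv)^2}{q}.
\]
The Cauchy--Schwarz inequality $(g^Tv)^2\le q\norm v_B^2$ completes the proof.
\end{proof}

\subsection{Stationarity of cluster points}\label{sec:stationarity}
We first apply Lemma~\ref{lem:step} to a fixed ball of directions.

\begin{lemma}[Comparable slopes]\label{lem:bounded}
Let $0<a<b$ satisfy $a/b>\eta_\infty$, and let $D$ be a closed ball of
positive radius. There is a constant $C$, depending only on $a,b,D$ and the
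schedule, with the following property. If $K\le N$ lie in the same epoch and
\begin{equation}\label{eq:slopes}
 (g^k)^Tv\in[a,b],\qquad(g^{k+1}+\nu s^k)^Tv\in[a,b]
 \qquad(v\in D,\ K\le k<N),
\end{equation}
then $\norm{B^N}\le C\norm{B^K}$.
\end{lemma}

\begin{proof}
Fix $v\in D$ and $K\le k<N$. Call the two slopes in \eqref{eq:slopes} $h$ and
$h_+$, so that $-y^Tv=h-\eta h_+$. If $\eta\le a/b$, then
$\eta\le h_+/h\le1/\eta$, and hence
\[
 0\le h-\eta h_+\le(1-\eta^2)h.
\]
Thus \eqref{eq:containment} applies with $v'=v$ and $\kappa=1$. In every case
$|h-\eta h_+|\le b$, so it applies with $\kappa=2b/a$. The schedule has a
finite number $m_0$ of terms larger than $a/b$. Therefore
$\norm v_{B^N}\le(2b/a)^{m_0}\norm v_{B^K}$ for all $v\in D$, and
\eqref{eq:ball} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\proofstep{1}{A ball of common ascent directions}
Put $\varepsilon=\dist(0,\Cl f(\bar x))$ and
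$L=\max_{g\in\Cl f(\bar x)}\norm g$, and suppose that
$\varepsilon>\eta_\infty L$. Let $v_0$ be the unit vector pointing to the
shortest element of $\Cl f(\bar x)$. This set is convex, so
$\varepsilon\le g^Tv_0\le L$ on it. Choose $0<a<\varepsilon$ and $b>L$ with
$a/b>\eta_\infty$.

Recall that $\Cl f$ is upper semicontinuous and contains the gradient wherever
that exists, and that $\nu s^k\to0$. Hence there are $r>0$, a closed ball $D$
centered at $v_0$, and an index $K_0$ such that \eqref{eq:slopes} holds
whenever $K\ge K_0$ and $x^K,\ldots,x^N$ lie within distance $r$ of $\bar x$.
We may also assume that all gradients within this distance have norm at least
$a$. If such $K$ and $N$ belong to epoch $j$, then Lemma~\ref{lem:bounded} and
\eqref{eq:volume} give
\begin{equation}\label{eq:conflict}
 \norm{B^N}\le C\norm{B^K},\qquad
 \log\det B^N\ge\log\det B^K+(1-c_2)\sum_{k=K}^{N-1}\eta_{k-k_j}^2.
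\end{equation}

\proofstep{2}{Finitely many restarts}
If epoch $j$ is the last one, its total length is at most $\Lambda j^{-1/3}$.
The run then converges, necessarily to $\bar x$. So \eqref{eq:conflict} holds
for one large $K$ and all $N\ge K$. Its first inequality bounds $\det B^N$.
Its second makes $\det B^N$ unbounded, because $\sum_m\eta_m^2=\infty$ by
\eqref{eq:schedule}. This is a contradiction.

\proofstep{3}{Infinitely many restarts}
Every epoch $j$ now has length greater than $\Lambda j^{-1/3}$, counting its
final step. The run therefore has infinite length. On the other hand,
$\norm{x^k-x^{k_j}}\le\Lambda j^{-1/3}$ for each $k$ in epoch $j$. Hence
$\bar x$ is a cluster point of $(x^{k_j})$.

Let $j$ be large and suppose that $\norm{x^{k_j}-\bar x}\le r/2$. Then
\eqref{eq:conflict} holds with $K=k_j$, $B^K=B^0$ and every $N$ in the epoch.
It bounds $\norm{B^N}$ above and $\det B^N$ below, so it also bounds
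$\lambda_{\min}(B^N)$ below. Since $\sum_m\eta_m^2=\infty$, it further gives
$N-k_j\le m_1$ for some $m_1$. All these bounds are independent of $j$. For
each $k$ in the epoch,
\[
 \frac{|(g^k)^Ts^k|}{\norm{s^k}}
 =\frac{(p^k)^TB^kp^k}{\norm{p^k}}
 \ge\lambda_{\min}(B^k)\norm{p^k}
 \ge\frac{\lambda_{\min}(B^k)}{\norm{B^k}}\,a.
\]
Combining this with \eqref{eq:decrease} and $\eta\ge\eta_{m_1}$, we obtain
$c>0$, independent of $j$, such that
\begin{equation}\label{eq:efficient}
 f(x^k)-f(x^{k+1})\ge c\norm{s^k}\qquad(k_j\le k<k_{j+1}).
\end{equation}

Now take an arbitrarily large $j$ with $\norm{x^{k_j}-\bar x}\le r/4$. Let
$j'>j$ be the first index for which the path from $x^{k_j}$ to $x^{k_{j'}}$
has length at least $r/4$. Epochs $j,\ldots,j'-1$ all start within $r/2$ of
$\bar x$. By \eqref{eq:efficient}, $f(x^{k_j})-f(x^{k_{j'}})\ge cr/4$. This
contradicts the convergence of $f(x^k)$.
\end{proof}

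\subsection{The convergence rate}\label{sec:rate}
Throughout this subsection, $f$, $\nu$ and the schedule satisfy the hypotheses
of Theorem~\ref{thm:rate}. Write $\Delta_k=\Delta(x^k)$. In the next lemma and
its proof, $c$ and $C$ denote positive constants that may change from line to
line. They depend only on $f$, the data in \eqref{eq:euler}, and the
parameters of the algorithm.

\begin{lemma}[Progress within an epoch]\label{lem:progress}
Let $K<N$ lie in the same epoch, with $x^K,\ldots,x^N\in U$ and $\Delta_N>0$.
Let $\underline\eta>0$ be a lower bound for the parameters used at iterations
$K,\ldots,N-1$. Then
\[
 \Delta_N\le C(B^K)\exp\bigl(-c(N-K)\underline\eta^4\bigr),
\]
where $C(B^K)$ may depend in addition on the matrix $B^K$.
\end{lemma}

\begin{proof}
Let $L>0$ bound the subgradients on $U$, and put $\rho=\mu/(2L)$. Define
\[
 D_k=\{V(x^k)+\rho\Delta_ku:\norm u\le1\},\qquad
 R_k=\max_{v\in D_k}\norm v_{B^k}.
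\]
By \eqref{eq:euler},
\begin{equation}\label{eq:moving-slopes}
 \mu\Delta_k/2\le(g^k)^Tv\le2\Delta_k/\mu\qquad(v\in D_k).
\end{equation}
We show that $R_k$ can grow appreciably only when the gap decreases.

\proofstep{1}{Motion of the ball}
Fix $K\le k<N$, and set
\[
 \theta=1-\frac{\Delta_{k+1}}{\Delta_k},\qquad
 t_k=\log\frac{\Delta_k}{\Delta_{k+1}}\ge\theta,\qquad
 z=V(x^{k+1})-V(x^k)-s^k.
\]
Both iterates lie within $(\Delta_k/\mu)^{1/2}$ of $x^*$. Thus $\norm V$ and
$\norm{DV-I}$ are at most $C\Delta_k^{1/2}$ on the segment joining them.
Together with \eqref{eq:decrease}, this gives
\begin{equation}\label{eq:motion}
 |(g^k)^Ts^k|\le\frac{C\theta\Delta_k}{\eta},\qquad
 \norm{s^k}\le C(\theta\Delta_k)^{1/2},\qquad
 \norm z\le C\theta^{1/2}\Delta_k.
\end{equation}

\proofstep{2}{One update}
For $\norm u\le1$, put
\[
 v=V(x^k)+\rho\Delta_{k+1}u\in D_k,\qquad v'=v+s^k.
\]
As $u$ varies, $v'+z$ ranges over $D_{k+1}$. Let $h=(g^k)^Tv$ and
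$h_+=(g^{k+1})^T(v'+z)$. With $y$ as in Lemma~\ref{lem:step},
\[
 -y^Tv'=h-\eta h_++\bigl[(g^k)^Ts^k+\eta(g^{k+1})^Tz-\eta\nu(s^k)^Tv'\bigr].
\]
Since $\norm{v'}\le C\Delta_k^{1/2}$, the estimates \eqref{eq:moving-slopes}
and \eqref{eq:motion} bound the absolute value of the bracket by
$C(\theta^{1/2}+\theta/\eta)h$. Also, \eqref{eq:moving-slopes} gives
\[
 \frac{\mu^2}{4}(1-\theta)\le\frac{h_+}{h}\le\frac4{\mu^2}.
\]
If $\eta\le\mu^2/4$, it follows that
$0\le h-\eta h_+\le(1-\eta^2+\eta^2\theta)h$. Then \eqref{eq:containment}
applies with
\[
 \kappa=1+C(\theta^{1/2}+\theta/\eta).
\]
If $\eta>\mu^2/4$, we use $|h-\eta h_+|\le4h/\mu^2$ instead and multiply this
$\kappa$ by $6/\mu^2$. The number of such iterations in an epoch is bounded
in terms of the schedule.

In either case, $\norm{v'}_{B^{k+1}}\le\kappa R_k$ on a ball of radius
$\rho\Delta_{k+1}$. By \eqref{eq:ball},
$\norm{B^{k+1}}^{1/2}\le\kappa R_k/(\rho\Delta_{k+1})$. Translating this ball
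by $z$ gives
\[
 R_{k+1}\le\kappa R_k\left(1+\frac{\norm z}{\rho\Delta_{k+1}}\right)
 \le\kappa R_k\,e^{t_k}(1+C\theta^{1/2}).
\]

\proofstep{3}{Comparison with the volume}
Put $T=\log(\max_U\Delta/\Delta_N)\ge0$, so that $\sum_{k=K}^{N-1}t_k\le T$.
Taking logarithms, summing, and using the Cauchy--Schwarz inequality yields
\[
 \log R_N\le\log R_K+C+C\bigl(\sqrt{(N-K)T}+T/\underline\eta\bigr).
\]
Here $R_K\le C\norm{B^K}^{1/2}$. Moreover,
$\det B^N\le(R_N/(\rho\Delta_N))^{2n}$ by \eqref{eq:ball}. Comparing with
\eqref{eq:volume}, we obtain
\[
 (1-c_2)(N-K)\underline\eta^2\le C(B^K)+C\sqrt{(N-K)T}+CT/\underline\eta.
\]
One of the three terms on the right is at least a third of the left side. If
it is the second or the third, then $T\ge c(N-K)\underline\eta^4$. If it is
the first, then $(N-K)\underline\eta^4$ is bounded in terms of $B^K$, and the
assertion holds after enlarging $C(B^K)$.
\end{proof}

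\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\proofstep{1}{Localization}
Suppose that $x^*$ is a cluster point. Then $\Delta_k\to0$ and $s^k\to0$. If
$k$ is large and $x^k\in U$, the bound
$\norm{x^k-x^*}\le(\Delta_k/\mu)^{1/2}$ forces $x^{k+1}\in U$. So under either
hypothesis the run eventually stays in $U$. The gaps are then positive,
because they are nonnegative and strictly decreasing.

\proofstep{2}{Restarts cease}
Suppose there are infinitely many epochs, and let $j$ be large. Epoch $j$ has
length greater than $\Lambda j^{-1/3}$, and $\sum_m(m+1)^{-2}<2$. Hence it
contains an index $k=k_j+m$ with
\[
 \norm{s^k}\ge\frac{\Lambda j^{-1/3}}{2(m+1)^2}.
\]
Apply \eqref{eq:decrease}, and then Lemma~\ref{lem:progress} with $K=k_j$,
$B^K=B^0$ and $\underline\eta=\eta_m$. By \eqref{eq:schedule},
\[
 \frac{c\,j^{-2/3}}{(m+1)^4}\le\Delta_k-\Delta_{k+1}\le\Delta_k
 \le C\exp(-cm^{1/5})\le\frac{C}{(m+1)^{12}}.
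\]
The upper bounds are trivial for $m=0$, and all constants are independent of
$j$. It follows that $(m+1)^4\le Cj^{1/3}$, and therefore
$\Delta_k-\Delta_{k+1}\ge c/j$. Summing over $j$ contradicts $\Delta_k\ge0$.

\proofstep{3}{The last epoch}
Fix $K$ in the last epoch such that $x^k\in U$ for all $k\ge K$.
Lemma~\ref{lem:progress}, with $\underline\eta=\eta_N$, gives
$\Delta_N\le C\exp(-c(N-K)\eta_N^4)$ for $N>K$. The first inequality in
\eqref{eq:euler} then yields \eqref{eq:rate}, after enlarging $C$.
\end{proof}

\subsection{Generic semialgebraic objectives}\label{sec:generic}
Let $f$ be locally Lipschitz and semialgebraic. We use standard facts of
semialgebraic geometry \cite{BochnakCosteRoy1998} and two further results.

The first is the strengthened projection formula
\cite[Theorem~1]{BianchiHachemSchechtman2024}. There is a finite partition of
$\R^n$ into semialgebraic $C^4$ manifolds, called strata, on each of which $f$
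is $C^4$, with the following property. For each stratum $M$ and each
$x^*\in M$, there is $C>0$ such that
\begin{equation}\label{eq:verdier}
 \norm{P_yg-\nabla_Mf(y)}\le C\norm{x-y}
\end{equation}
for all $y\in M$ and $x\in\R^n$ near $x^*$, and all $g\in\Cl f(x)$. Here $P_y$
is the orthogonal projection onto the tangent space $T_yM$, and $\nabla_Mf$ is
the gradient of $f|_M$. The cited statement assumes $x\notin M$. It extends to
$x\in M$ by limits and convex combinations when $\dim M<n$, and it is
immediate when $\dim M=n$.

The second is the chain rule \cite[Theorem~5.8]{DavisEtAl2020}. Along an
absolutely continuous arc $x(t)$, for almost every $t$, we have
$\frac{d}{dt}f(x(t))=g^T\dot x(t)$ for all $g\in\Cl f(x(t))$. Both results hold
for every $f_a$, with the same strata.

The structure obtained in the first two steps of the next proof is familiar
from \cite{DrusvyatskiyIoffeLewis2016,BianchiHachemSchechtman2024,DavisJiang2025}.
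We include the argument to show that no regularity of $f$ is needed.

\begin{lemma}[Generic Euler condition]\label{lem:generic}
For almost every $a$, the function $f_a$ satisfies the Euler condition at each
of its local minimizers.
\end{lemma}

\begin{proof}
\proofstep{1}{Nondegeneracy}
Let $x^*$ be a local minimizer of $f_a$ lying in the stratum $M$. Call it
\emph{good} if the Hessian of $f_a|_M$ at $x^*$ is positive definite and the
directional derivative $f_a'(x^*;d)$ is positive for every nonzero
$d\perp T_{x^*}M$. The set of $a$ for which some local minimizer is not good
is semialgebraic. Suppose that it has positive measure. Semialgebraic choice
and generic smoothness then give a stratum $M$ and a $C^1$ map
$a\mapsto x(a)\in M$, defined on a nonempty open set, that selects such
minimizers.

In a local parametrization $\gamma$ of $M$, write $x(a)=\gamma(\xi(a))$.
Differentiating $\nabla(f_a\circ\gamma)(\xi(a))=0$ with respect to $a$ gives
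\[
 \nabla^2(f_a\circ\gamma)(\xi(a))\,D\xi(a)=D\gamma(\xi(a))^T.
\]
The right side has full row rank. The Hessian is thus invertible, and it is
positive definite by minimality. By the implicit function theorem,
$f_{a'}|_M$ has only one critical point near $x(a)$ when $a'$ is near $a$.

Let $d\perp T_{x(a)}M$ be nonzero. Since $x(a)$ is also critical for
$f_{a+\varepsilon d}|_M$, we have $x(a+\varepsilon d)=x(a)$ for small
$\varepsilon>0$. This point is therefore a local minimizer of
$f_{a+\varepsilon d}$, so $f_a'(x(a);d)\ge\varepsilon\norm d^2$. Thus $x(a)$
is good, a contradiction.

\proofstep{2}{Growth away from the stratum}
Fix a good minimizer $x^*\in M$, and write $f$ for $f_a$. The nearest-point
projection $\pi$ onto $M$ is semialgebraic and $C^3$ near $x^*$. Put
$y=\pi(x)$ and $w=x-y$. We claim that, for some $\sigma>0$,
\begin{equation}\label{eq:sharp}
 \min\{g^Tw,\ f(x)-f(y)\}\ge\sigma\norm w
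 \qquad(x\text{ near }x^*,\ g\in\Cl f(x)).
\end{equation}
Otherwise, curve selection gives semialgebraic arcs $x(t)\to x^*$ and
$g(t)\to g_0$ as $t\downarrow0$, with $g(t)\in\Cl f(x(t))$ and $w(t)\ne0$,
along which the left side of \eqref{eq:sharp} is at most $o(\norm{w(t)})$. The
direction $w(t)/\norm{w(t)}$ tends to a unit vector $d\perp T_{x^*}M$.

The chain rule and \eqref{eq:verdier} give
\[
 \frac{d}{dt}\bigl[f(y+w)-f(y)\bigr]=g^T\dot w+O(\norm w\,\norm{\dot y}).
\]
For small $t$, the coordinates of $w$ and $y$ are monotone. Hence $\norm w$ is
increasing, $\int_0^t\norm{\dot w}=O(\norm{w(t)})$, and
$\int_0^t\norm{\dot y}=o(1)$. Integration yields
\[
 f(x(t))-f(y(t))=g(t)^Tw(t)+o(\norm{w(t)}).
\]
Next, hold $w=w(t)$ fixed and let only $y$ move along its arc from $x^*$ to
$y(t)$. The same derivative formula, now with $\dot w=0$, gives
\begin{align*}
 f(x(t))-f(y(t))&=f(x^*+w(t))-f(x^*)+o(\norm{w(t)})\\
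 &=\bigl(f'(x^*;d)+o(1)\bigr)\norm{w(t)}.
\end{align*}
After division by $\norm{w(t)}$, both entries of the minimum in
\eqref{eq:sharp} thus tend to $f'(x^*;d)>0$. This contradiction proves the
claim.

\proofstep{3}{The vector field}
Define
\[
 V(x)=x-\pi(x)+P_{\pi(x)}\bigl(\pi(x)-x^*\bigr).
\]
This field is $C^2$ and vanishes at $x^*$. Since $D\pi(x^*)=P_{x^*}$, we have
$DV(x^*)=I$. Write $A\asymp A'$ if $cA'\le A\le CA'$ near $x^*$ for positive
constants $c,C$. By \eqref{eq:sharp} and Lipschitz continuity,
\[
 g^Tw\asymp\norm w,\qquad f(x)-f(y)\asymp\norm w.
\]
The positive definite Hessian on $M$ gives
\[
 f(y)-f(x^*)\asymp\norm{y-x^*}^2,\qquad
 \nabla_Mf(y)^T(y-x^*)\asymp\norm{y-x^*}^2.
\]
Finally, \eqref{eq:verdier} gives
\[
 g^TV(x)=g^Tw+\nabla_Mf(y)^T(y-x^*)+O(\norm w\,\norm{y-x^*}).
\]
The last term is $o(\norm w)$. Therefore
\[
 g^TV(x)\asymp\norm w+\norm{y-x^*}^2\asymp f(x)-f(x^*).
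\]
The middle expression is at least $\frac12\norm{x-x^*}^2$ when $\norm w\le1$.
This proves \eqref{eq:euler}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
By \eqref{eq:verdier} with $x=y$, the graph of $\Cl f$ is covered by the
finitely many sets
\[
 \{(y,g):y\in M,\ P_yg=\nabla_Mf(y)\}.
\]
Each is semialgebraic of dimension $n$. For almost every $a$, the set
$\{x:a\in\Cl f(x)\}$ of Clarke-stationary points of $f_a$ is therefore finite.
By Theorem~\ref{thm:main}, it contains all cluster points of the run. The run
is bounded and $s^k\to0$, so its cluster set is nonempty and connected. Hence
the run converges. If the limit is a local minimizer, apply
Lemma~\ref{lem:generic} and Theorem~\ref{thm:rate}.
\end{proof}

\subsection{Failure of secant updates and of fixed damping}\label{sec:necessity}
Like the example in \cite{Lai2026}, ours is a shrinking four-step cycle whose
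second half is the image of the first under an involution. Each step ends with
zero slope, which makes the search directions independent of the particular
update.

\begin{proof}[Proof of Proposition~\ref{prop:necessity}]
\proofstep{1}{The objective}
Let $A>1$ solve $A+1/A=2/\eta+\eta$. Then $A>2/\eta$, and
\[
 b:=A-2/\eta=\eta-1/A\in(0,\eta).
\]
Define the coercive function
\[
 f(x)=\max\{x_2+|x_1|,\ Ax_2-b|x_1|,\ -x_2-1\}.
\]
Let $J=\operatorname{diag}(-1,1)$, and put $g^0=(1,1)^T$, $g^1=(-b,A)^T$ and
$g^{k+2}=Jg^k$. Then $\Cl f(0)=\conv\{g^0,g^1,g^2,g^3\}$. Its shortest element
is $(0,1)^T$, and $A+b\le4/\eta$. This proves (i). The identities
$\eta A-1=1+\eta b=Ab$ give
\begin{equation}\label{eq:recurrence}
 \eta g^{k+1}-g^k=\gamma_kg^{k+2},\qquad
 \gamma_k=\begin{cases}1+\eta b,&k\text{ even},\\
 -(1-\eta/A),&k\text{ odd}.\end{cases}
\end{equation}
In particular, $0<|\gamma_k|<2$.

\proofstep{2}{The iterates}
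For $0<\lambda<1/A$, define $x^k$ by
\[
 (g^k)^Tx^k=\lambda^k,\qquad(g^{k+1})^Tx^k=\lambda^{k+1}.
\]
Then $x^{k+2}=\lambda^2Jx^k$, so $x^k\to0$. With $\xi=\eta(1-A\lambda)/2>0$,
\[
 x^0=\frac{(A-\lambda,\ b+\lambda)^T}{A+b},\qquad
 x^1=\lambda(\xi,\ \xi+\lambda)^T.
\]
Both points have positive coordinates, so the third entry in the definition of
$f$ is negative there. At $x^0$, the first two entries are $1$ and $\lambda$.
At $x^1$, they are $\lambda(\eta-(\eta A-1)\lambda)<\lambda$ and $\lambda$. By
symmetry and scaling, $f(x^k)=\lambda^k$ and $\nabla f(x^k)=g^k$ for all $k$.

The definition of $x^k$ gives $(g^{k+1})^Ts^k=0$, and \eqref{eq:recurrence}
gives
\[
 (g^k)^Ts^k=-\lambda^k(1-\eta\lambda+\gamma_k\lambda^2).
\]
Since $f(x^k)-f(x^{k+1})=\lambda^k(1-\lambda)$ and $c_1<1$, assertion (ii)
holds for small $\lambda$.

\proofstep{3}{The directions}
As $(g^0)^Ts^0<0$, we can choose $H^0\succ0$ with $H^0g^0=-s^0$. Let
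$H^{k+1}$ be as in (iii), and put $p=-H^{k+1}g^{k+1}$. By
\eqref{eq:recurrence} and $(g^{k+1})^Ts^k=0$,
\[
 \gamma_k(g^{k+2})^Tp=-(g^{k+1})^TH^{k+1}(\eta g^{k+1}-g^k)=0.
\]
So $p$ and $s^{k+1}$ are both orthogonal to $g^{k+2}$, and hence parallel.
Both have negative inner product with $g^{k+1}$, which proves (iii).
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}
The stationarity guarantee sought by Lewis and Overton holds for a damped form
of BFGS, and it extends from semialgebraic to all locally Lipschitz functions.
The direction $-H\nabla f(x)$ and the rank-two formula can both be kept. What
has to be given up, if every Armijo--Wolfe step is to be allowed, is the exact
secant equation. The volume argument that excludes false convergence also
gives a nearly linear rate at generic minimizers.

Our rate falls short of the one in \cite[Challenge~7.1]{LewisOverton2013} in
three ways. It requires the Euler condition, it loses an arbitrarily slowly
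growing factor when $\eta_m\to0$, and it counts iterations rather than
function evaluations. Can $\eta$ be chosen adaptively so that it tends to zero
only when necessary, giving both exact stationarity and a linear rate? How the
damped method compares with ordinary BFGS in practice also remains to be tested.

\appendix
\section{Termination of the line search}\label{app:search}
We randomize the trials of \cite[Algorithm~4.6]{LewisOverton2013} so that they
avoid the nonsmooth set. Start with the bracket $(l,u)=(0,\infty)$, and draw
the first trial from any density on $(0,\infty)$. Accept a trial $\alpha$ if
it meets the requirements of Algorithm~\ref{alg:main}. Otherwise set
$u=\alpha$ if \eqref{eq:armijo} fails, and $l=\alpha$ if it holds. Draw the
next trial uniformly from $(2l,3l)$ when $u=\infty$, and from the middle half
of $(l,u)$ when $u<\infty$. The termination argument below follows
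\cite[Theorem~4.7]{LewisOverton2013}.

\begin{proposition}\label{prop:search}
Let $f$ be locally Lipschitz, semialgebraic and bounded below, and let $x^0$
have a density. Almost surely, $f$ is $C^1$ near every point queried by
Algorithm~\ref{alg:main} with this search, and every search terminates.
\end{proposition}

\begin{proof}
There is a nonzero polynomial $Q$ such that $f$ is $C^1$ on $\{Q\ne0\}$.
Almost surely $Q(x^0)\ne0$. If $Q(x^k)\ne0$, then the polynomial
$\alpha\mapsto Q(x^k+\alpha p^k)$ has finitely many zeros. Each trial has a
conditional density, so by induction all trials almost surely avoid $\{Q=0\}$.

On this event, fix an iteration and put
\[
 \psi(\alpha)=\varphi(\alpha)-\varphi(0)-\eta c_1\alpha(g^k)^Tp^k.
\]
Then $\psi(0)=0$, $\psi'(0)<0$, and $\psi(\alpha)\to+\infty$ as
$\alpha\to\infty$. Suppose that the search does not terminate. The upper
endpoint eventually becomes finite, and the brackets $(l_i,u_i)$ shrink to a
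point $\alpha_*$. Since $\psi(u_i)\ge0$, we have $\alpha_*>0$. For large $i$,
the endpoint $l_i$ is therefore a trial that passed \eqref{eq:armijo} and
failed \eqref{eq:wolfe}, so
\[
 \psi(l_i)<0,\qquad \psi'(l_i)\le\eta(c_2-c_1)(g^k)^Tp^k<0.
\]
By continuity, $\psi(\alpha_*)=0$ and $l_i<\alpha_*$. Since $\psi$ is
semialgebraic, its derivative exists and has constant sign on some interval
$(\alpha_*-\varepsilon,\alpha_*)$. That sign is negative, so $\psi>0$ on this
interval. This contradicts $\psi(l_i)<0$.
\end{proof}

\end{document}
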